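# Is the Violation Ratio a Win Rate?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Risk aware benchmarks compare language models through violation ratios of first or second order stochastic dominance. The two ratios of a pair of models sum to one, as win rates do. We ask whether they are the win rates of some population of judges, each holding a ranking of the models. We prove that violation ratios satisfy the triangle inequality, and that the answer is always yes for five models but can be no for six. For $k$ models evaluated on $n$ samples, put $m=\min\{n,\log k\}$. We construct judges who reverse each comparison with probability at most $O(m)$ times its violation ratio, and we show that this is optimal up to a factor $2^{O((\log^* m)^2)}$. In particular, there are leaderboards on which every ranking that respects exact dominance reverses nearly all of a weighted family of comparisons with arbitrarily small violation ratios. For a single ranking the best worst-case factor is exactly $k$, and relative stochastic dominance attains it.

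## 1 Introduction

Leaderboards of large language models are often built from pairwise comparisons. A common summary is the Mean Win Rate (Liang et al., 2022), where each metric acts as a judge and a model is scored by how often it beats a random opponent. Nitsure et al. (2024) proposed a risk aware alternative. They extended the violation ratio of del Barrio et al. (2018) from first order stochastic dominance (FSD) to the second order (SSD). They then ranked models by their average violation ratio against all opponents, an order they call *relative stochastic dominance*.

This average looks like a mean loss rate, since the violation ratios of two models satisfy $\varepsilon_{ij}+\varepsilon_{ji}=1$. Three questions follow:

1. ***Consistency.*** Thresholding the violation ratio does not give a transitive relation (Müller & Wiesel, 2026). When must the final ranking agree with a pairwise comparison?
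2. ***Interpretability.*** Can a violation ratio of $0.01$ be read as the dissent of 1% of the judges, with the same judges serving for all pairs?
3. ***Scale.*** If this reading fails, how does its error grow with the number of models and samples?

Our contributions hold for both FSD and SSD:

1. ***A Triangle Inequality (Section 3).*** Violation ratios are subadditive along chains of models. Hence relative dominance respects every comparison with ratio below $1/k$, and no ranking rule can guarantee more.
2. ***Exact Representation (Section 4.1).*** The ratios are always win rates for $k\le5$, and need not be for $k\ge6$.
3. ***A Logarithmic Law (Section 4.2).*** Our main result is that the worst-case multiplicative error is $\min\{n,\log k\}$, up to a factor that grows more slowly than every iterated logarithm.

## 2 Violation Ratios and Win Rates

### 2.1 Almost and Relative Stochastic Dominance

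Fix an order $\ell\in\{1,2\}$. We identify a model having a bounded score $X$ with its *curve* $x=F_X^{(-\ell)}\in L_2[0,1]$. Here $F_X^{(-1)}$ is the quantile function and $F_X^{(-2)}(p)=\int_0^pF_X^{(-1)}$. Exact dominance of order $\ell$ is the relation $x\ge y$ almost everywhere.

**Violation Ratio.** For $x\ne y$ let
$$
\varepsilon(x,y)=\frac{\|(y-x)_+\|_2^2}{\|x-y\|_2^2}.
\tag{1}
$$
Thus $\varepsilon(x,y)+\varepsilon(y,x)=1$, and $\varepsilon(x,y)=0$ exactly when $x\ge y$. Almost dominance of $x$ on $y$ at threshold $\varepsilon_0$ means $\varepsilon(x,y)\le\varepsilon_0$. We also use (1) for vectors in $\mathbb R^d$.

**Leaderboards.** A *leaderboard* is a set $V=\{x_1,\dots,x_k\}$ of $k\ge2$ distinct curves. It has *sample size* $n$ if every model is the empirical distribution of $n$ scores. In that case $V$ lies in an $n$-dimensional subspace of $L_2[0,1]$.

**Relative Dominance.** Write $\varepsilon_{ij}=\varepsilon(x_i,x_j)$. Relative dominance (R-FSD or R-SSD) ranks the models by increasing one-versus-all ratio
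$$
\varepsilon_i=\frac1{k-1}\sum_{j\ne i}\varepsilon_{ij}.
$$

### 2.2 Panels of Judges

A *ranking* is a strict total order $\succ$ on $V$, and a *panel* is a probability distribution on rankings.

**Definition 2.1 (Distortion).** A panel has distortion at most $D$ if
$$
\mathbb P(y\succ x)\le D\,\varepsilon(x,y)\qquad\text{for all distinct }x,y\in V.
\tag{2}
$$
Let $D(V)$ be the least distortion of a panel on $V$. Let $D(k,n)$ be the supremum of $D(V)$ over leaderboards with at most $k$ models and sample size $n$.

Adding (2) for $(x,y)$ and $(y,x)$ shows that $D\ge1$, and that $D=1$ forces equality throughout. So $D(V)=1$ means that the numbers $1-\varepsilon_{ij}$ are the win rates of a panel. Then $1-\varepsilon_i$ is the mean win rate of model $i$.

A score $\rho:V\to\mathbb R$ is *monotone* if $x\ge y$ implies $\rho(x)\ge\rho(y)$. In a panel of finite distortion, every ranking comes from a monotone score. At the second order, monotone scores include all SSD-consistent mean–risk models.

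We write $[L]=\{1,\dots,L\}$, $e_i$ for the coordinate vectors and $\mathbf 1$ for their sum. We write $\log$ for the natural logarithm, and $\log^* m$ for the number of applications of $\log_2$ needed to bring $m$ to at most $1$.

## 3 Consistency of Almost and Relative Stochastic Dominance

Although almost dominance is not transitive, violations accumulate at most additively. The results of this section are proved in Appendix C.

**Theorem 3.1 (Triangle Inequality).** *For distinct curves $x,y,z$,*
$$
\varepsilon(x,z)\le\varepsilon(x,y)+\varepsilon(y,z).
$$

The exponent $2$ in (1) is critical: the inequality fails for every larger exponent (Remark C.1).

**Theorem 3.2 (Optimality of Relative Dominance).** *On every leaderboard of $k$ models, for $i\neq j$,*
$$
\varepsilon_i-\varepsilon_j\le\frac{k\varepsilon_{ij}-1}{k-1}.
\tag{3}
$$
*Hence relative dominance places $x_i$ strictly above $x_j$ whenever $\varepsilon_{ij}<1/k$. With ties broken arbitrarily, it has distortion at most $k$.*

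*Conversely, for $n\ge2k$ there are $k$ models of sample size $n$ that form a cycle of comparisons, each with ratio $1/k$. Every single ranking of these models has distortion at least $k$.*

**Choosing a Threshold.** Nitsure et al. (2024) compare twelve models at thresholds $0.08$, $0.25$ and $0.4$. Since $0.08<1/12$, the first threshold can produce neither a cycle nor a conflict with relative dominance, whatever the data. The other two admit cycles of four and three models respectively.

## 4 Representing Violation Ratios as Win Rates

### 4.1 Exact Representation

**Theorem 4.1 (Five Models and Six).** *Every leaderboard with at most five models has $D(V)=1$. There is a leaderboard of six models, with sample size six, for which $D(V)>1.07$.*

The proof is in Appendix C.3. The six-model example shows that the triangle inequality is not the only constraint on win rates that matters here.

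### 4.2 Approximate Representation

Using a panel in place of one ranking reduces the distortion from linear to logarithmic in $k$.

**Theorem 4.2 (Upper Bound).** *Every leaderboard of $k$ models has $D(V)\le2^{15}(2+\log k)$. If its sample size is $n$, then also $D(V)\le2^{15}(2+7n)$.*

The panel is constructed in Appendix D by recursively splitting the leaderboard into ordered groups. The key estimate shows that a pair $x,y$ is at appreciable risk of reversal only when its group has diameter about $\|x-y\|_2/\sqrt{\varepsilon(x,y)}$.

By Theorem 4.2, one panel upholds every comparison of ratio $o(1/m)$ with probability $1-o(1)$. Slightly above this scale, the opposite can be forced.

**Theorem 4.3 (Forced Reversals).** *There is an absolute constant $C$ such that the following holds whenever $m=\min\{n,\log k\}$ is large enough. There is a leaderboard $V$ with at most $k$ models, sample size $n$ and scores in $[0,1]$, together with a random pair $(A,B)$ of distinct models of $V$, such that always*
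$$
\varepsilon(A,B)\le\frac{2^{C(\log^* m)^2}}{m},
$$
*while every monotone score $\rho:V\to\mathbb R$ satisfies*
$$
\mathbb P\big(\rho(A)>\rho(B)\big)\le2^{-\log^* m}.
$$

The score may depend on the whole leaderboard and on the law of $(A,B)$. By Theorem 3.2, the result applies to relative dominance itself. In the construction (Appendix E), $A$ gains a lot on a narrow range of percentiles and $B$ gains a little on many. Squaring favors $A$, yet monotonicity alone forces a ranking to favor $B$ for most such pairs.

**Corollary 4.4 (Logarithmic Law).** *There is an absolute constant $C$ such that, for all large $m=\min\{n,\log k\}$,*
$$
\frac{m}{2^{C(\log^* m)^2}}\le D(k,n)\le Cm.
$$

*Proof.* The upper bound is Theorem 4.2. For the lower bound, take a panel of finite distortion $D$ on the leaderboard of Theorem 4.3, independent of $(A,B)$. Its rankings are monotone, so $\tfrac12\le\mathbb P(B\succ A)\le D\,\mathbb E\,\varepsilon(A,B)$. ∎

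**Remark 4.5 (The Role of the Square).** The $L_1$ ratio $\|(y-x)_+\|_1/\|x-y\|_1$, which at first order is that of Leshno & Levy (2002), is represented exactly for every $k$. Draw independent uniform points in a rectangle containing the graphs of all curves. Prefer $x$ to $y$ if the first point falling between their graphs lies below $x$. This lexicographic ranking is the elimination by aspects of Tversky (1972). The distortion in Corollary 4.4 is therefore due entirely to the square in (1).

## 5 Conclusion

Violation ratios obey the triangle inequality, and this makes relative dominance an optimal single ranking in the worst case. They can be read as win rates exactly for five models, and in general only up to a factor of about $\min\{n,\log k\}$.

We have not closed the gap of $2^{O((\log^* m)^2)}$ in Corollary 4.4. Its constants are also large, so Theorem 3.2 is the useful guarantee for leaderboards of present size. Our results concern the ratios themselves, population or empirical, and do not address sampling error.

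## Impact Statement

A small violation ratio is easily taken for near unanimity among evaluators. Our results identify when that reading is consistent, and give a threshold, $1/k$, below which pairwise claims cannot contradict the relative ranking. The negative results are worst-case constructions and make no claim about an existing benchmark.

## References

- Bollobás, B., Kindler, G., Leader, I., and O'Donnell, R. Eliminating cycles in the discrete torus. *Algorithmica*, 50, 2008.
- Bun, M., Nissim, K., Stemmer, U., and Vadhan, S. Differentially private release and learning of threshold functions. *FOCS*, 2015.
- Calinescu, G., Karloff, H., and Rabani, Y. Approximation algorithms for the 0-extension problem. *SODA*, 2001.
- del Barrio, E., Cuesta-Albertos, J. A., and Matrán, C. An optimal transportation approach for assessing almost stochastic order. In *The Mathematics of the Uncertain*, 2018. arXiv:1705.01788.
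- Dridi, T. Sur les distributions binaires associées à des distributions ordinales. *Mathématiques et Sciences Humaines*, 69, 1980.
- Even, G., Naor, J., Schieber, B., and Sudan, M. Approximating minimum feedback sets and multicuts in directed graphs. *Algorithmica*, 20, 1998.
- Fakcharoenphol, J., Rao, S., and Talwar, K. A tight bound on approximating arbitrary metrics by tree metrics. *J. Comput. Syst. Sci.*, 69, 2004.
- Grötschel, M., Jünger, M., and Reinelt, G. Facets of the linear ordering polytope. *Mathematical Programming*, 33, 1985.
- Impagliazzo, R., Lei, R., Pitassi, T., and Sorrell, J. Reproducibility in learning. *STOC*, 2022. arXiv:2201.08430.
- Leshno, M. and Levy, H. Preferred by "all" and preferred by "most" decision makers: almost stochastic dominance. *Management Science*, 48, 2002.
- Liang, P., et al. Holistic evaluation of language models. arXiv:2211.09110, 2022.
- Müller, A. and Wiesel, J. Almost stochastic dominance via optimal transport. arXiv:2607.28215, 2026.
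- Nitsure, A., Mroueh, Y., Rigotti, M., Greenewald, K., Belgodere, B., Yurochkin, M., Navratil, J., Melnyk, I., and Ross, J. Risk aware benchmarking of large language models. *ICML*, 2024. arXiv:2310.07132.
- Rioux, G., Nitsure, A., Rigotti, M., Greenewald, K., and Mroueh, Y. Multivariate stochastic dominance via optimal transport and applications to models benchmarking. arXiv:2406.06425, 2024.
- Seymour, P. D. Packing directed circuits fractionally. *Combinatorica*, 15, 1995.
- Tversky, A. Elimination by aspects: a theory of choice. *Psychological Review*, 79, 1972.

# Supplementary Material

## A Related Works on Violation Ratios and Random Rankings

**Violation Ratios.** Rioux et al. (2024) extend violation ratios and relative dominance to multivariate scores. The work closest to ours is Müller & Wiesel (2026). Their Example A.1 shows that thresholding the squared Wasserstein ratio is not transitive, and they develop a different, transitive relation. We keep the squared ratio and quantify its inconsistency.

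**Random Rankings.** The win rate matrices of panels form the linear ordering polytope. Theorem 4.1 uses its description for five alternatives (Dridi, 1980) and a fence inequality of Grötschel et al. (1985). By Theorem 3.1, the ratios along any cycle sum to at least one, so they form a fractional feedback arc set. The general rounding theorem of Seymour (1995) and Even et al. (1998), with the minimax theorem, then gives distortion $O(\log k\log\log k)$. Theorem 4.2 removes the second factor for violation ratios.

**Techniques.** Appendix D applies the Mazur map, then a one-sided variant of the random partition of Calinescu et al. (2001), recursively as in Fakcharoenphol et al. (2004). Lemma E.1 adapts the recursion for private interior points and replicable medians (Bun et al., 2015; Impagliazzo et al., 2022). The coordinate-by-coordinate count in Proposition E.2 is in the spirit of work on blocking cycles in the discrete torus (Bollobás et al., 2008).

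## B From Vectors to Leaderboards

**Lemma B.1.** *Let $V\subset\mathbb R^d$ be finite and $n\ge2d$. For either order $\ell$, there is a leaderboard of sample size $n$, with scores in $[0,1]$, that has the same violation ratios as $V$. In particular it has the same exact dominance relations.*

*Proof.* Start from the scores $b_j=j/(n+1)$, $j\in[n]$. Given $x\in V$, do the following for each $j\in[d]$. If $\ell=1$, add $\kappa x_j$ to $b_j$. If $\ell=2$, add $\kappa x_j$ to $b_{2j-1}$ and subtract it from $b_{2j}$. For small $\kappa>0$, all score lists remain increasing and in $[0,1]$.

The curves of $x$ and $y$ differ by $\kappa\sum_j(x_j-y_j)T_j$. Here $T_j$ is the indicator of $((j-1)/n,j/n]$ if $\ell=1$, and a tent function on $[(2j-2)/n,2j/n]$ if $\ell=2$. In both cases the $T_j$ are nonnegative, with equal norms and essentially disjoint supports. So (1) is preserved. ∎

We therefore give all examples as sets of vectors.

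## C Proofs of Theorems 3.1, 3.2 and 4.1

### C.1 Triangle Inequality: Proof of Theorem 3.1

Put $u_1=y-x$, $u_2=z-y$, $u_3=x-z$ and $\beta_i=\|(u_i)_+\|_2^2/\|u_i\|_2^2$. Since $\beta_3=1-\varepsilon(x,z)$, we must show $\beta_1+\beta_2+\beta_3\ge1$.

Suppose not, and choose $\lambda_i>\beta_i$ with $\sum_i\lambda_i=1$. Then $0<\lambda_i<1$, and $\beta_i<\lambda_i$ rearranges to
$$
\frac{\|(u_i)_+\|_2^2}{\lambda_i}<\frac{\|(u_i)_-\|_2^2}{1-\lambda_i}.
\tag{4}
$$
Fix a point of $[0,1]$. Since $\sum_i u_i=0$, we have $\sum_i(u_i)_+=\sum_i(u_i)_-$ there; call this value $s$. Suppose $s>0$, and let $\mu$ be the sum of the $\lambda_i$ with $u_i>0$. Every $i$ with $u_i<0$ has $1-\lambda_i\ge\mu$. By Cauchy–Schwarz,
$$
\sum_i\frac{(u_i)_+^2}{\lambda_i}\ge\frac{s^2}{\mu}\ge\sum_i\frac{(u_i)_-^2}{\mu}\ge\sum_i\frac{(u_i)_-^2}{1-\lambda_i}.
$$
If $s=0$, the first and last sums both vanish. Integrating over $[0,1]$ contradicts the sum of (4). ∎

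### C.2 Relative Dominance: Proof of Theorem 3.2

Theorem 3.1 gives $\varepsilon_{iq}-\varepsilon_{jq}\le\varepsilon_{ij}$ for $q\ne i,j$. Hence
$$
(k-1)(\varepsilon_i-\varepsilon_j)=2\varepsilon_{ij}-1+\sum_{q\ne i,j}(\varepsilon_{iq}-\varepsilon_{jq})\le k\varepsilon_{ij}-1,
$$
which is (3). If the ranking puts $x_j$ above $x_i$, then $\varepsilon_i\ge\varepsilon_j$ and so $1\le k\varepsilon_{ij}$. This is (2) with $D=k$.

For the converse, define $x^a\in\mathbb R^k$ for $a\in\mathbb Z/k\mathbb Z$ by $x^a_j=(a+j)\bmod k$. The vector $x^{a+1}-x^a$ has $k-1$ entries equal to $1$ and one entry equal to $-(k-1)$. Thus $\varepsilon(x^a,x^{a+1})=1/k$. Every ranking has $x^{a+1}\succ x^a$ for some $a$, so its distortion is at least $k$. ∎

**Remark C.1.** Replace the exponent $2$ in (1) by $p>2$. The cycle above with $k=3$ then has three ratios equal to $2/(2+2^p)<1/3$, so the triangle inequality fails.

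### C.3 Five Models and Six: Proof of Theorem 4.1

Dridi (1980) proved the following for $k\le5$. If nonnegative numbers $p_{ij}$ satisfy $p_{ij}+p_{ji}=1$ and $p_{ij}\le p_{iq}+p_{qj}$ for all distinct indices, then some random ranking has $\mathbb P(j\succ i)=p_{ij}$ for all $i\ne j$. Together with Theorem 3.1, this gives the first claim.

For the second, take $u_i=11e_i$ and $v_i=10\cdot\mathbf 1-11e_i$ in $\mathbb R^3$, for $i\in[3]$. Up to a permutation of coordinates, $u_i-v_i=(12,-10,-10)$, and $v_i-u_j=(-1,-1,10)$ for $j\ne i$. So
$$
\varepsilon(u_i,v_i)=\tfrac{25}{43},\qquad\varepsilon(v_i,u_j)=\tfrac1{51}.
$$
Consider the three statements $u_i\succ v_i$ and the six statements $v_i\succ u_j$. Suppose a ranking satisfies $u_i\succ v_i$ for exactly $q$ indices. For each pair $\{i,j\}$ of these indices, one of $v_i\succ u_j$ and $v_j\succ u_i$ fails, since otherwise there is a cycle. So at least $3-q+\binom q2\ge2$ of the nine statements fail. Taking expectations and using (2),
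$$
2\le D\left(\tfrac{75}{43}+\tfrac6{51}\right),
$$
so $D\ge1462/1361>1.07$. ∎

## D Upper Bound: Proof of Theorem 4.2

Let $N=k$, or $N=\min\{k,513^n\}$ if the sample size is $n$. As $\log513<7$, it suffices to prove $D(V)\le2^{15}(2+\log N)$.

**Lemma D.1 (One Split).** *Let $S\subseteq V$ have $L_2$ diameter $R>0$. There is a random ordered partition of $S$ into groups of diameter at most $R/2$ with the following property. For distinct $x,y\in S$, the group of $y$ is strictly above that of $x$ with probability at most $128(2+\log N)\,\eta$, where*
$$
\eta=\Big(8\tau\sqrt{\varepsilon(x,y)}-\tfrac12\tau^2\Big)_+,\qquad\tau=\frac{\|x-y\|_2}{R}.
$$

*Proof.* **A potential.** Fix $z\in S$ and define
$$
\psi(x)=\frac{(x-z)|x-z|}{R^2},\qquad\delta(x,y)=\|\psi(x)-\psi(y)\|_1,\qquad G(x)=2\int_0^1\psi(x).
$$
For real numbers $p\ge q$,
$$
\tfrac12(p-q)^2\le p|p|-q|q|\le(p-q)(|p|+|q|).
$$
Apply this pointwise to $(x-z)/R$ and $(y-z)/R$, which have norm at most one. With $a=\|(\psi(y)-\psi(x))_+\|_1$, Cauchy–Schwarz gives
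$$
\tfrac12\tau^2\le\delta(x,y)\le2\tau,\qquad a\le2\tau\sqrt{\varepsilon(x,y)}.
\tag{5}
$$
Since $G(y)-G(x)=4a-2\delta(x,y)$, we obtain the key estimate
$$
\delta(x,y)+G(y)-G(x)=4a-\delta(x,y)\le\eta.
\tag{6}
$$

**The partition.** Put $\gamma=1/128$. As *centers*, take a maximal subset of $S$ with pairwise $L_2$ distances above $R/256$. There are at most $N$ centers; the bound $513^n$ follows by comparing volumes of balls. By maximality and (5), each $x\in S$ has a center $c$ with $\delta(x,c)\le\gamma$.

Independently draw $U$ uniform on $[0,\gamma)$, $\theta$ uniform on $[\gamma,2\gamma]$, and a uniform ordering of the centers. Write
$$
G(x)+U=\gamma\,\sigma(x)+H(x),\qquad\sigma(x)\in\mathbb Z,\quad0\le H(x)<\gamma.
$$
Say that $c$ *captures* $x$ if $\delta(x,c)-H(x)\le\theta$. Every point is captured by some center, and we assign it to the first such center.

A group consists of the points with the same $\sigma$ and the same assigned center. Groups with larger $\sigma$ rank higher. For equal $\sigma$, the earlier center ranks higher.

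If $c$ captures $x$, then $\delta(x,c)<3\gamma$. By (5), $\|x-c\|_2<R\sqrt{6\gamma}<R/4$. So groups have diameter at most $R/2$.

**Reversals.** By (6),
$$
\mathbb P(\sigma(y)>\sigma(x))\le(G(y)-G(x))_+/\gamma\le\eta/\gamma.
$$
Now fix $U$ with $\sigma(x)=\sigma(y)$, so that $H(y)-H(x)=G(y)-G(x)$. For every center $c$, the triangle inequality for $\delta$ and (6) give
$$
\big[\delta(x,c)-H(x)\big]-\big[\delta(y,c)-H(y)\big]\le\eta.
$$
So $c$ captures $y$ but not $x$ with probability at most $\eta/\gamma$ over $\theta$.

List the centers as $c_1,c_2,\dots$ by increasing $\delta(y,\cdot)$. Suppose $y$ is assigned to $c_j$ and its group is above that of $x$. Then $c_j$ captures $y$ but not $x$. Moreover $c_1,\dots,c_{j-1}$ also capture $y$, so $c_j$ precedes all of them in the random ordering. That precedence has probability $1/j$ and is independent of $\theta$. The total probability is therefore at most
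$$
\frac\eta\gamma\Big(1+\sum_{j\le N}\frac1j\Big)\le128(2+\log N)\,\eta.\qquad∎
$$

To prove the theorem, apply Lemma D.1 to $V$ and then recursively to each group, with fresh randomness, until all groups are singletons. This defines a panel.

Fix $x\ne y$ and put $\varepsilon=\varepsilon(x,y)$. Let $\tau_i,\eta_i$ be the quantities of the lemma for the successive groups that contain both points. Diameters at least halve, so $\tau_{i+1}\ge2\tau_i$. Also $\eta_i=0$ unless $\tau_i<16\sqrt\varepsilon$. Hence, in every realization,
$$
\sum_i\eta_i\le8\sqrt\varepsilon\sum_{i:\,\tau_i<16\sqrt\varepsilon}\tau_i\le256\,\varepsilon.
$$
Summing the conditional bounds of the lemma gives
$$
\mathbb P(y\succ x)\le128(2+\log N)\,\mathbb E\sum_i\eta_i\le2^{15}(2+\log N)\,\varepsilon.\qquad∎
$$

## E Lower Bound: Proof of Theorem 4.3

The proof has three steps. We first choose a value inside a window of a monotone sequence, in a way that is stable under small perturbations. We use this choice to show that a monotone score rarely prefers a long step in one coordinate to a short step in all coordinates. We then nest this comparison to keep the number of models small.

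### E.1 Stable Interior Points

Define $M_1=3$ and $M_{h+1}=2^{M_h-1}$. Let $\mathcal A_h$ be the set of nondecreasing sequences $a:\mathbb Z\to\{0,\dots,M_h-1\}$. For $s\in\mathbb Z$, let $I_a(s)$ be the set of integers $p$ with $a(-s)\le p\le a(s)$. These sets increase with $s$.

Write $a\sim b$ if $a(s)\le b(s+1)$ and $b(s)\le a(s+1)$ for all $s$. In that case
$$
I_a(s-1)\subseteq I_b(s)\subseteq I_a(s+1).
\tag{7}
$$

**Lemma E.1.** *Let $h,t\ge1$ be integers and $w_h=(2^h-1)t$. There is a random map $\lambda_h:\mathcal A_h\to\mathbb Z$ such that, for each $a\in\mathcal A_h$:*

1. *$\lambda_h(a)\in I_a(w_h)$ always.*
2. *With probability at least $1-6h/t$, we have $\lambda_h(b)=\lambda_h(a)$ for all $b\sim a$ simultaneously.*

*Proof.* We begin with an observation. Let $P$ be a set of at most three integers, and let $T$ be uniform on $t$ consecutive integers. Each $p\in P$ belongs to $I_a(T+1)\setminus I_a(T-1)$ for at most two values of $T$. By (7), with probability at least $1-6/t$,
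$$
P\cap I_b(T)=P\cap I_a(T)\quad\text{for all }b\sim a.
\tag{8}
$$

For $h=1$, take $P=\{0,1,2\}$, $T$ uniform on $[t]$, and $\lambda_1(a)=\min(P\cap I_a(T))$.

Suppose $\lambda_h$ is given and $a\in\mathcal A_{h+1}$. A *dyadic interval* of length $2^j$ is a set $\{q2^j,\dots,(q+1)2^j-1\}$ with $q\in\mathbb Z$. Let $a'(s)$ be the least $j\ge0$ such that $I_a(s+w_h+1)$ lies in a dyadic interval of length $2^j$. Then $a'\in\mathcal A_h$. By (7), $a\sim b$ implies $a'\sim b'$.

Put $j=\lambda_h(a')$. Since $j\ge a'(-w_h)$, the nonempty set $I_a(1)$ lies in a unique dyadic interval $Q$ of length $2^j$. Since $j\le a'(w_h)$, the set $I_a(2w_h+1)$ lies in no shorter dyadic interval.

Let $P_a$ consist of the endpoints of $Q$ and, if $j\ge1$, the last element of its lower half. The interval $I_a(2w_h+1)$ meets $Q$. It must also meet $P_a$, since otherwise it would lie in one half of $Q$.

Draw one $T$ uniformly from $\{2w_h+1,\dots,2w_h+t\}$, independently of $\lambda_h$, and set for all $a$
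$$
\lambda_{h+1}(a)=\min\big(P_a\cap I_a(T)\big).
$$
Property 1 holds because $T\le w_{h+1}$.

With probability at least $1-6h/t$, all $b\sim a$ give the same $j$ as $a$. They then give the same $Q$, because $b(0)\in I_a(1)$. Hence $P_b=P_a$. Applying (8) conditionally on $\lambda_h$ proves property 2. ∎

### E.2 One Coordinate Against All Coordinates

**Proposition E.2.** *Let $r,h,t\ge1$ be integers, $w=2^ht$ and $L=4wr$, and suppose $L^r\le M_h$. Let $\rho:[L]^r\to\mathbb R$ be nondecreasing in each coordinate. If $\xi\in[tr]^r$ and $i\in[r]$ are uniform and independent, then*
$$
\mathbb P\big(\rho(\xi+re_i)>\rho(\xi+2w\mathbf 1)\big)\le\frac{13h}{t}.
$$

*Proof.* Both points lie in $[L]^r$. Replacing the values of $\rho$ by their ranks, we may assume that they lie in $\{0,\dots,M_h-1\}$. Extend $\rho$ monotonically to $\mathbb Z^r$ by moving each coordinate to the nearest point of $[L]$.

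For $x\in\mathbb Z^r$ define
$$
a_x(s)=\rho(x+(s+w)\mathbf 1),\qquad\Lambda(x)=\lambda_h(a_x),
$$
with $\lambda_h$ independent of $(\xi,i)$. Since $w_h\le w$,
$$
\rho(x)\le\Lambda(x)\le\rho(x+2w\mathbf 1).
\tag{9}
$$
Let $E_i$ be the set of $x$ such that $\Lambda$ is constant on $x+(\{0,1\}^i\times\{0\}^{r-i})$. Then $\mathbb Z^r=E_0\supseteq E_1\supseteq\dots\supseteq E_r$. By monotonicity, $\|x-y\|_\infty\le1$ implies $a_x\sim a_y$. Lemma E.1 therefore gives
$$
p:=\mathbb P(\xi\notin E_r)\le6h/t.
$$
Also, if $x\in E_i$, then $\Lambda(x+e_i)=\Lambda(x)$ and $x+e_i\in E_{i-1}$.

Fix $i$. Suppose that $\xi\in E_r$ and $\rho(\xi+re_i)>\rho(\xi+2w\mathbf 1)$. By (9), $\Lambda(\xi+re_i)>\Lambda(\xi)$. So the points $\xi+se_i$, $0\le s<r$, are not all in $E_i$. The first one outside $E_i$ has $s\ge1$, and hence lies in $E_{i-1}\setminus E_i$.

The event $\xi_i>tr-r$ has probability $1/t$. Outside it, all these points remain in $[tr]^r$. By uniformity, for every set $E$ and $0\le s<r$,
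$$
\mathbb P(\xi_i\le tr-r,\ \xi+se_i\in E)\le\mathbb P(\xi\in E).
$$
Applying this conditionally on $\Lambda$, the probability in the statement, for our fixed $i$, is at most
$$
\frac1t+p+r\,\mathbb P(\xi\in E_{i-1}\setminus E_i).
$$
The sets $E_{i-1}\setminus E_i$ partition the complement of $E_r$. Averaging over $i$ gives $1/t+2p\le13h/t$. ∎

### E.3 The Leaderboard

**Parameters.** Let $h=C_0\log^* m$, where $C_0\ge2$ is a large absolute integer. Put $t=2^h$ and $w=2^ht=4^h$. Let $d$ be the largest power of two with $5h^2d\le m$. For large $m$ we have $d\ge2$.

For a power of two $u\ge2$, let $g(u)$ be the least power of two that is at least $\log_2u$, allowing the value $1$. Then $g(u)\le u/2$ and $g(u)<2\log_2u$. So iterating $g$ from $d$ reaches $1$ in $J=O(\log^* m)$ steps. List the iterates as
$$
1=d_0<d_1<\dots<d_J=d,
$$
and put $r_j=d_j/d_{j-1}$. Each $r_j$ is an integer with $\log_2r_j\le d_{j-1}$.

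We choose $C_0$ so that $J\le h$ and $M_h\ge2^m$. The latter is possible because $M_h$ grows as a tower of exponentials. Finally, set
$$
L_j=4wr_j,\qquad\alpha_j=\frac{(2w)^j}{d_j},\qquad u_j=\frac{\alpha_{j-1}}{r_j}=\frac{\alpha_j}{2w}.
$$

**Models.** Let $\mathcal Q_j$ be the partition of $[d]$ into consecutive blocks of size $d_j$, and let $\mathbf 1_Q$ be the indicator vector of a block $Q$. Let $V\subset\mathbb R^d$ consist of all vectors
$$
\sum_{j=1}^Ju_j\sum_{Q\in\mathcal Q_{j-1}}\xi_Q\mathbf 1_Q,\qquad\xi_Q\in[L_j]\ \text{ for }Q\in\mathcal Q_{j-1}.
\tag{10}
$$
The binary logarithm of the number of coefficient choices is
$$
\sum_{j=1}^J\frac d{d_{j-1}}\log_2L_j\le\sum_{j=1}^J\frac d{d_{j-1}}(2h+2+d_{j-1})\le Jd(2h+3)\le m.
$$
Hence $|V|\le2^m\le k$. Since $r_j\le d/d_{j-1}$, the same count gives $L_j^{r_j}\le2^m\le M_h$. As $2d\le n$, Lemma B.1 turns $V$ into a leaderboard of sample size $n$.

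**The Random Pair.** Let $Z$ be the vector (10) with independent coefficients, where $\xi_Q$ is uniform on $[tr_j]$ for $Q\in\mathcal Q_{j-1}$. Independently choose a uniform coordinate $i\in[d]$, and let $Q_j\in\mathcal Q_j$ be the block containing it. Define
$$
Z_j=Z+\alpha_j\mathbf 1_{Q_j}\quad(0\le j\le J),\qquad A=Z_0,\qquad B=Z_J.
$$

Fix $j\ge1$ and consider the $r_j$ coefficients $\xi_Q$ with $Q\in\mathcal Q_{j-1}$ and $Q\subset Q_j$. The vector $Z_{j-1}$ arises from $Z$ by adding $r_j$ to one of them. The vector $Z_j$ arises by adding $2w$ to all of them. In particular, both belong to $V$.

Let $\rho$ be a monotone score, and condition on $Q_j$ and on all other coefficients. Then $\rho$ is a nondecreasing function of these $r_j$ coefficients on $[L_j]^{r_j}$, and $Q_{j-1}$ is uniform among their blocks. Proposition E.2 gives
$$
\mathbb P\big(\rho(Z_{j-1})>\rho(Z_j)\big)\le13h\,2^{-h}.
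$$
If $\rho(A)>\rho(B)$, one of these $J$ events occurs. So, for large $m$,
$$
\mathbb P\big(\rho(A)>\rho(B)\big)\le13h^22^{-h}\le2^{-\log^* m}.
$$

**The Violation Ratio.** We have $A-B=e_i-(K/d)\mathbf 1$, where $K=(2w)^J$ satisfies $2\le K\le2^{3h^2}$. Thus
$$
\|A-B\|_2^2=1+\frac{K(K-2)}d\ge1,\qquad\|(B-A)_+\|_2^2\le\frac{K^2}d.
$$
In particular $A\ne B$. Since $d>m/(10h^2)$, for large $m$,
$$
\varepsilon(A,B)\le\frac{10h^2\,2^{6h^2}}m\le\frac{2^{7h^2}}m.
$$
This proves Theorem 4.3 with $C=7C_0^2$. ∎
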